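# Optimal Stateful Exact Minibatch Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minibatch Metropolis-Hastings (MH) methods decide on each proposal from a subsample of the $N$ data points without changing the target. Zhang, Cooper and De Sa found the optimal batch size for *stateless* methods and asked whether state can bypass their bound. We answer this question with matching upper and lower bounds. At the usual step size $N^{-1/2}$, stateless methods need batches of order $N$. With state, the optimal batch size is $\Theta(N^{1/\beta})$ when the log-likelihood terms have smoothness $\beta\ge1$.

The upper bound is attained by a new exact method, *AnchovyMH*, which keeps half the spectral gap of full-batch MH for every prior and proposal. It needs no log-concavity, unimodality or posterior concentration. The lower bound covers inexact and non-reversible samplers, and allows unlimited working memory and an initial state of any prescribed size. Finally, we show that for infinitely smooth models the size of the state determines the exponent.

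## 1 Introduction

Given $N$ conditionally independent observations and a prior $p$ on $\Theta\subseteq\mathbb R^d$, Bayesian inference calls for samples from
$$\pi(\theta)\propto p(\theta)\exp\Big(-\sum_{i=1}^N U_i(\theta)\Big),$$
where the *energy* $U_i$ is the negative log-likelihood of observation $i$. MH draws $\theta'\sim q(\cdot|\theta)$ and moves there with probability $\min(1,\rho)$, where
$$\rho=\frac{\pi(\theta')q(\theta|\theta')}{\pi(\theta)q(\theta'|\theta)}.$$
Computing $\rho$ takes a full pass over the data.

Zhang, Cooper and De Sa [18] studied how much of this pass can be avoided. Suppose the energies have Lipschitz constants summing to $C$ and steps have length $M$. Their method, TunaMH, is exact and keeps a constant fraction of the spectral gap with batch size $O(C^2M^2+CM)$. They proved that this is optimal for methods that carry no information between steps, and left stateful methods open.

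The question matters because the stateless optimum is often no better than a full pass. A sum of $N$ energies typically has curvature of order $N$ in some direction, which limits random-walk steps to order $N^{-1/2}$. We call $C\asymp N$, $M\asymp N^{-1/2}$ the *standard scaling*. In it, $C^2M^2\asymp N$.

Control variates remove this cost when the posterior concentrates near one point [6, 15]. Bardenet, Doucet and Holmes [3] pointed out that a Gaussian approximation is then already accurate, and asked for subsampling methods that work when it is not.

We show that state gives a polynomial saving on every smooth posterior, and we determine the best possible saving. In summary:

- We give an accept/reject test whose output law does not depend on the stored state, so the state can be updated by any rule (Theorem 1).
- We introduce AnchovyMH, whose batch size in the standard scaling is $O(N^{1/\beta})$ (Theorem 2 and Corollary 1). This is $\sqrt N$ for Lipschitz gradients and $N^{1/3}$ for Lipschitz Hessians.
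- We prove a lower bound for all stateful samplers that matches up to a constant (Theorem 3). At $\beta=1$ it shows that state cannot improve on TunaMH for energies that are only Lipschitz.
- We prove that fewer than order $d^k$ bits of state force batch size $N^{1/k}$, up to powers of $d$, however smooth the model is (Theorem 4). AnchovyMH reaches this exponent by storing $O(d^{k-1}+d)$ numbers.

## 2 Preliminaries and Drawbacks of Prior Minibatch Methods

Fix $\beta\ge1$ and let $r=\lceil\beta\rceil-1$. We use Euclidean norms for vectors and operator norms for derivatives.

**Assumption 1.** The $U_i$ are $r$ times differentiable on a convex set containing $\Theta$. On that set, for known constants $c_i>0$ with sum $C$,
$$\|\nabla^rU_i(x)-\nabla^rU_i(y)\|\le c_i\|x-y\|^{\beta-r}.$$

For $\beta=1$ this is the assumption of [18] with Euclidean distance.

The prior and proposal are arbitrary and free to evaluate. We write $M^2$ for an upper bound on $\mathbf E\|\theta'-\theta\|^2$ when $\theta\sim\pi$ and $\theta'\sim q(\cdot|\theta)$. We write $\gamma$ for the spectral gap of full-batch MH, that is, the infimum of its Dirichlet form over functions of unit variance.

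One *access* chooses an index $i$ and returns the value and derivatives of $U_i$ at up to three points. Let $Q_T$ be the number of accesses in $T$ steps, including those spent on maintaining state. The *batch size* is $\mathbf E[Q_T]/T$.

### 2.1 Issues with Existing Methods

**Fixed control variates.** Scalable MH [6] and MH with Scalable Subsampling [15] subtract Taylor expansions about an estimate of the mode. The latter combines them with a Poisson test like that of TunaMH. Both are exact, but their cost guarantees need the chain to stay near the expansion point. FlyMC [13] keeps auxiliary variables and needs tight lower bounds on the likelihoods.

**Moving control variates.** Periodic recomputation is the idea behind SVRG [10]. Bardenet et al. [3] recenter Taylor expansions inside an inexact MH test. For $\beta=2$, Lee, Shen and Tian [11] obtain $\sqrt N$-type savings for approximate sampling of strongly log-concave targets. Chen et al. [5] give related guarantees under a log-Sobolev inequality. These results concern particular chains, whereas we need an exact method for an arbitrary target and proposal.

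**Bernoulli factories.** The two-coin algorithm [8] simulates Barker's acceptance probability $\rho/(1+\rho)$ [4] without computing $\rho$. Its cost can be exponential in the data size. A recent recursive version has polynomial cost, but visits every factor [16].

**Lower bounds.** The bound of [18] excludes state. Johndrow, Pillai and Smith [9] allow summary statistics fixed before the run, under an anticoncentration condition. Neither result gives the optimal cost when the summaries can change.

## 3 AnchovyMH: Exact MH with a Moving Anchor

AnchovyMH is named for its *anchor*, a point $a$ that the chain visited recently. Let $P_i$ be the degree-$r$ Taylor polynomial of $U_i$ at $a$. The method stores $a$, the sum $P=\sum_iP_i$, and a counter.

For a proposal $\theta\to\theta'$, define
$$D_i=(U_i-P_i)(\theta')-(U_i-P_i)(\theta),\qquad b=\log\frac{p(\theta')q(\theta|\theta')}{p(\theta)q(\theta'|\theta)}-P(\theta')+P(\theta).$$
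Then $\rho=\exp(b-\sum_iD_i)$. Computing $b$ takes no access, and each $D_i$ takes one. Proposals with $b=-\infty$ are rejected at once.

Put $X_i=CD_i/c_i$. Taylor's theorem gives (Appendix A)
$$|X_i|\le A:=C\max(\|\theta-a\|,\|\theta'-a\|)^{\beta-1}\,\|\theta'-\theta\|.\tag{1}$$
The second moment $v=\sum_i(c_i/C)X_i^2$ is at most $A^2$. The algorithm knows $A$ but not $v$.

Running TunaMH on the remainders $D_i$ is exact for a fixed anchor. However, its acceptance probability depends on the anchor, so the exactness argument fails once the anchor follows the chain.

We remove this dependence by racing the test for $\theta\to\theta'$ against the test for $\theta'\to\theta$, in the manner of the two-coin algorithm. Both success probabilities depend on the anchor, but their ratio is always $\rho$.

> **Algorithm 1: AnchovyMH**
>
> **Initialize** $a\leftarrow\theta$, compute $P$, and set $w\leftarrow0$. Then **loop**:
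>
> 1. **Propose** $\theta'\sim q(\cdot|\theta)$, compute $b$ and $A$, and set $\lambda\leftarrow A$.
> 2. **Repeat** the following round until it returns a sign.
>    - If $\lambda>N$, add $N$ to $w$ and compute $\rho$ from all the data. Return $+1$ with probability $\rho/(1+\rho)$, and $-1$ otherwise.
>    - Add $2\lambda$ to $w$. Draw $s\in\{\pm1\}$ uniformly and set $\ell\leftarrow sb$.
>    - Draw $\mathrm{Poisson}(2\lambda)$ independent indices with $\mathbf P(i)=c_i/C$. Keep each with probability $\frac12+\frac{sX_i}{4\lambda}$. For each kept index, add $\log\frac{2\lambda-sX_i}{2\lambda+sX_i}$ to $\ell$.
>    - With probability $\min(1,e^\ell)$, return $s$. Otherwise set $\lambda\leftarrow9\lambda/8$.
> 3. **If** the sign is $+1$, set $\theta\leftarrow\theta'$.
> 4. **If** $w\ge N$, set $a\leftarrow\theta$, recompute $P$, and set $w\leftarrow0$.

**Theorem 1.** *Conditionally on the past and the proposal, step 2 returns $+1$ with probability $\rho/(1+\rho)$. It uses at most $70\min(N,A+v)$ accesses in expectation. Consequently $(\theta_t)$ is a Markov chain, is reversible with respect to $\pi$, and has spectral gap at least $\gamma/2$. This remains true if step 4 is replaced by any rule that chooses the anchor from the past.*

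The proof is in Appendix A. The state affects only the cost of a step, so there is no extended chain to analyze.

Step 4 moves the anchor after one pass worth of work. The next theorem shows that this rule automatically balances the cost of moving the anchor against the cost of straying from it. Define
$$W(R)=\mathbf E_{\theta\sim\pi}\ \sup_{\|a-\theta\|\le R}\ \mathbf E_{\theta'\sim q(\cdot|\theta)}\min(N,A+v).$$

**Theorem 2.** *If $\theta_0\sim\pi$, then for every $T$,*
$$\mathbf E[Q_T]\le21N+1500\,T\,\inf_{R>0}\Big\{\frac{NM^2}{R^2}+W(R)\Big\}.$$

The proof (Appendix B) uses no property of $\pi$. It rests on the fact that a stationary reversible chain moves at most diffusively, so it needs about $R^2/M^2$ steps to travel a distance $R$. This is Ball's Markov type property [2].

**Corollary 1.** *Let*
$$B_\star=N^{1-1/\beta}\,C^{2/\beta}M^2.$$
*If $\theta_0\sim\pi$, then $\mathbf E[Q_T]=O\big(N+T\min(N,B_\star+\sqrt{B_\star})\big)$, with an absolute constant. In the standard scaling, the long-run batch size is $O(N^{1/\beta})$.*

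At $\beta=1$ this is the bound $C^2M^2+CM$ of TunaMH. Since the test adapts to $v$, isotropic proposals can do better in high dimension.

**Corollary 2.** *Let $\beta=2$ and $q(\cdot|\theta)=\mathcal N(\theta,I/(Cd))$. If $\theta_0\sim\pi$, the long-run batch size is $O\big(N^{1/3}+\sqrt{N/d}\big)$, with an absolute constant.*

This is the usual step size for a potential with $C$-Lipschitz gradient [1]. Both corollaries are proved in Appendix C, which also gives a sublinear bound from an arbitrary starting point.

## 4 The Limits of Stateful Minibatch MH

A lower bound must limit the information in the initial state, which could otherwise encode the whole dataset. We impose no other restriction on how the sampler works.

**Definition 1.** An *$S$-bit sampler* knows $p$, $q$ and the $c_i$. It receives for free a string of $S$ bits, drawn from any data-dependent distribution. It then accesses the data adaptively, with unlimited memory and computation, and outputs $\theta_1,\theta_2,\dots$. It is *$\kappa$-efficient* if, for all $T$ and all bounded $f$,
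$$\mathbf E\Big(\frac1T\sum_{t=1}^Tf(\theta_t)-\pi(f)\Big)^2\le\frac{2\operatorname{Var}_\pi f}{\kappa\gamma T}.\tag{2}$$

By the spectral theorem, (2) holds for any stationary reversible chain, on any extended space, with $\theta$-marginal $\pi$ and gap at least $\kappa\gamma$. In particular, AnchovyMH started from $\pi$ satisfies it with $\kappa=1/2$. Condition (2) does not require exactness, reversibility, the Markov property, or any use of $q$.

**Theorem 3.** *For each $\beta\ge1$ there is $\zeta>0$ with the following property. Let $N,S\ge1$, $C,M>0$ and $\kappa\in(0,1]$. There are a horizon $T$ and a finite family of problems in dimension $d=O(\log(S+1))$, satisfying Assumption 1 with $c_i=C/N$ and having mean squared step at most $M^2$. Every $S$-bit sampler that is $\kappa$-efficient on this family has, on some member,*
$$\mathbf E[Q_T]\ge\zeta\kappa\,T\min(N,B_\star)\qquad\text{and}\qquad\mathbf E[Q_T]\ge\zeta SN.$$
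*The family can be given a Gaussian prior and a Gaussian random-walk proposal, at the cost of a factor $d^{-4}$ in the first bound.*

The proof (Appendix D) hides independent bits in many regions of $\Theta$. An efficient sampler must recover most of them, and each costs a constant fraction of a pass. The theorem has three consequences.

First, AnchovyMH is optimal up to a constant whenever $B_\star\ge1$. In the standard scaling the optimal batch size is $\Theta(N^{1/\beta})$.

Second, for Lipschitz energies with $CM\ge1$, TunaMH with a full-batch fallback is optimal among all samplers, including stateful ones.

Third, preprocessing does not change the answer. The parameter $S$ is arbitrary, so the second bound can be made to exceed any given budget of passes.

For infinitely smooth models, the limit comes from memory instead. An *$S$-bit chain* is a stationary Markov chain with at most $2^S$ states, whose transitions are computed by accessing the data and whose state determines $\theta$. It is an $S$-bit sampler whose batch size $\mathbf E[B]$ is the same at every step.

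**Theorem 4.** *For each integer $k\ge1$ there is $\zeta>0$ with the following property. Let $M>0$, $\kappa\in(0,1]$, $\binom dk\ge10(S+2)$ and $N\ge4(kd^2)^k$. There is a family of problems in the unit ball of $\mathbb R^d$, with steps of length at most $M$, whose energies are degree-$k$ polynomials with all derivatives bounded by $1$ on the ball. Every $S$-bit chain that is $\kappa$-efficient on this family has, on some member,*
$$\mathbf E[B]\ge\zeta\kappa\,d^{-k-2}\min\big(N,\;N^{1+1/k}M^2\big).$$
*This holds even if an access reveals the entire function $U_i$.*

The proof is in Appendix E. These problems satisfy Assumption 1 for every $\beta$, with $c_i=2$. At $M=N^{-1/2}$, AnchovyMH with $\beta=k$ has batch size $O(N^{1/k})$ and stores $O(d^{k-1}+d)$ numbers. When $d=N^{o(1)}$, Theorem 4 shows that any smaller exponent requires $\Omega(d^k)$ bits.

For $k=1$, $d=200$ and $M=N^{-1/2}$, the hard family has fewer than $2^{17}$ states. A stateless method is then a $17$-bit chain. So stateless methods need $\Omega(\kappa N)$ accesses per step even on linear energies, which is a finite-$N$ form of the bound in [18].

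## 5 Examples

We report no experiments. We check Assumption 1 for the models tested in [18], and for one whose posterior does not concentrate.

**Robust linear and logistic regression.** Here $U_i(\theta)=g_i(x_i^\top\theta)$, and each derivative of $g_i$ is bounded. For every integer $\beta$ we may take $c_i=\|x_i\|^\beta\sup|g_i^{(\beta)}|$. Corollary 2 applies to every dataset, with no condition relating $N$ and $d$.

**Truncated Gaussian mixture.** On a compact box of component means, each derivative of $U_i$ is bounded by a polynomial in $|x_i|$. Corollary 1 applies for every $\beta$, whatever the number and shape of the modes.

**Non-identifiable models.** Let $U_i(\theta)=g(y_i-\theta_1\theta_2x_i)$ on a box, with $g$ smooth and the data bounded. The likelihood is constant along hyperbolas, so the posterior can have spread of order $1$ for all $N$. For a fixed anchor, the bound (1) is then of order $\sqrt N$ in the standard scaling, the same as without control variates. AnchovyMH has batch size $O(N^{1/\beta})$ for every fixed $\beta$.

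## 6 Conclusion and Future Work

State lowers the optimal batch size of exact MH from $N$ to $N^{1/\beta}$, and this saving does not depend on posterior concentration.

Our bounds count data accesses, and their constants are not optimized. Forming or evaluating a Taylor polynomial takes $O(d^r)$ arithmetic, so large $\beta$ is practical only in low dimension. The sharp powers of $d$ in Theorem 4 remain open, as does the optimality of Corollary 2 when $d$ is a power of $N$.

## A Proof of Theorem 1

**The bound (1).** If $\beta=1$, then $P_i$ is constant and (1) is Assumption 1. Suppose $\beta>1$ and put $e_i=U_i-P_i$. Its derivatives up to order $r$ vanish at $a$, and $\|\nabla^re_i(x)\|\le c_i\|x-a\|^{\beta-r}$. Integrating $r-1$ times along $[a,x]$ gives
$$\|\nabla e_i(x)\|\le c_i\|x-a\|^{\beta-1}.$$
Integrating this along $[\theta,\theta']$ gives (1).

**One round.** We use the likelihood-ratio view of the Poisson test from [17]. Consider a round with $\lambda\le N$. Since $\lambda\ge A$, the thinning probabilities lie in $[1/4,3/4]$.

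Given $s$, the numbers $n_i$ of kept copies of each index are independent Poisson variables with means $(c_i/C)(\lambda+sX_i/2)$. Call their joint law $\nu_s$. Since $\sum_i(c_i/C)X_i=\sum_iD_i$,
$$\frac{\nu_{-s}(n)}{\nu_s(n)}=e^{s\sum_iD_i}\prod_i\Big(\frac{2\lambda-sX_i}{2\lambda+sX_i}\Big)^{n_i}.$$
Hence $e^\ell=\rho^s\nu_{-s}(n)/\nu_s(n)$. If $A=0$, no indices are drawn and the same identity holds.

Given $s$, the round therefore returns with probability
$$\alpha_s=\sum_n\min\big(\nu_s(n),\rho^s\nu_{-s}(n)\big).$$
This gives $\alpha_+=\rho\,\alpha_-$. Conditionally on returning in any given round, the sign is thus $+1$ with probability $\rho/(1+\rho)$. The full-batch round has the same property by definition.

**Cost.** One of $\rho$ and $\rho^{-1}$ is at least $1$. Together with Cauchy–Schwarz, this gives
$$\alpha_++\alpha_-\ge\sum_n\min(\nu_+,\nu_-)\ge\frac12\Big(\sum_n\sqrt{\nu_+\nu_-}\Big)^2.$$
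For Poisson laws the last square equals
$$\exp\Big(-\sum_i\frac{c_i}C\big(\sqrt{\lambda+X_i/2}-\sqrt{\lambda-X_i/2}\big)^2\Big),$$
which is at least $e^{-v/(2\lambda)}$, and equals $1$ if $A=0$. So every round with $\lambda\ge v$ returns with probability at least $e^{-1/2}/4>0.15$. In particular, the test terminates almost surely.

Call the amount added to $w$ the *charge*. Given the past, the expected number of accesses in a round equals its charge, which is at most $2\lambda$.

The rounds with $\lambda<v$ have total charge at most $18v$. The first value with $\lambda\ge v$ is at most $\max(A,9v/8)$. The expected charge of the test is therefore at most
$$18v+\frac{2\max(A,9v/8)}{1-0.85\cdot9/8}\le70(A+v).$$
Moreover, the values $\lambda\le N$ sum to at most $9N$, so the charge of a test never exceeds $19N$.

**The chain.** The acceptance probability depends only on $(\theta,\theta')$, so $(\theta_t)$ is Barker's chain, which satisfies detailed balance. Since $\rho/(1+\rho)\ge\frac12\min(1,\rho)$, its Dirichlet form is at least half that of MH. ∎

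## B Proof of Theorem 2

We first count long displacements, using the forward-backward martingale decomposition of [12, 14].

**Lemma 1.** *Let $(\theta_t)$ be a stationary reversible chain in $\mathbb R^d$ with $\mathbf E\|\theta_1-\theta_0\|^2\le M^2$. Let $J$ be the largest number of pairs $0\le s_1<t_1\le s_2<t_2\le\dots\le T$ with $\|\theta_{t_j}-\theta_{s_j}\|>R$. Then $\mathbf EJ\le40TM^2/R^2$.*

*Proof.* Let $g(x)=\mathbf E[\theta_1-\theta_0\mid\theta_0=x]$, so that $\mathbf E\|g(\theta_t)\|^2\le M^2$. Define
$$F_t=\sum_{u=0}^{t-1}\big(\theta_{u+1}-\theta_u-g(\theta_u)\big),\qquad G_t=\sum_{u=t}^{T-1}\big(\theta_u-\theta_{u+1}-g(\theta_{u+1})\big).$$
Then $F$ is a martingale. By reversibility, $G$ is a martingale in reversed time. The increments of both have second moment at most $M^2$. For $s<t$,
$$2(\theta_t-\theta_s)=(F_t-F_s)+(G_t-G_s)+g(\theta_s)-g(\theta_t).$$
So for each counted pair, one of the four terms on the right has norm above $R/2$.

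By Markov's inequality, each of the last two terms accounts for at most $4TM^2/R^2$ pairs in expectation.

For the first term, let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $\|F_t-F_{\sigma_j}\|>R/4$. If $\|F_t-F_s\|>R/2$, then $(s,t]$ contains some $\sigma_j$. By orthogonality of martingale increments,
$$\frac{R^2}{16}\,\mathbf E\,\#\{j\ge1:\sigma_j\le T\}\le\sum_j\mathbf E\|F_{\sigma_{j+1}\wedge T}-F_{\sigma_j\wedge T}\|^2=\mathbf E\|F_T\|^2\le TM^2.$$
The same argument applies to $G$. The total is $(16+16+4+4)TM^2/R^2$. ∎

*Proof of Theorem 2.* Divide the run into *epochs*, each beginning with a computation of $P$, and charge $N$ for that computation. Then $\mathbf E[Q_T]$ equals the expected total charge.

An epoch is charged $N$ for computing $P$, less than $N$ for the tests before its last one, and at most $19N$ for its last test. Its total is at most $21N$. At most one epoch is unfinished.

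Call step $t$ *near* if $\theta_t$ is within distance $R$ of the current anchor. There are two kinds of finished epoch.

- The epoch contains a step that is not near. It began at its anchor, so it contains a displacement larger than $R$. By Theorem 1 and Lemma 1, the expected number of such epochs is at most $40TM^2/R^2$.
- All steps of the epoch are near. Their tests then have total charge at least $N$. Since $\theta_t\sim\pi$, Theorem 1 bounds the expected total charge of all near steps by $70\,T\,W(R)$. The expected number of such epochs is at most $70\,T\,W(R)/N$.

Hence $\mathbf E[Q_T]\le21N+840\,TNM^2/R^2+1470\,T\,W(R)$ for every $R>0$. ∎

## C Proofs of Corollaries 1 and 2

Write $\delta=\theta'-\theta$, and suppose $\|a-\theta\|\le R$.

**Corollary 1.** If $\|\delta\|\le R$, then $A\le C(2R)^{\beta-1}\|\delta\|$ and $v\le A^2$. Otherwise we use $N\le N\|\delta\|^2/R^2$. With $\bar A=C(2R)^{\beta-1}M$, this gives
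$$W(R)\le\bar A+\bar A^2+NM^2/R^2.\tag{3}$$
Choose $R$ so that $(2R)^\beta=\sqrt N/C$. Then $\bar A^2=B_\star$ and $NM^2/R^2=4B_\star$. The infimum in Theorem 2 is thus at most $9B_\star+\sqrt{B_\star}$. Letting $R\to\infty$ shows that it is also at most $N$. ∎

**Corollary 2.** Here $M^2=1/C$, and $\nabla e_i$ is $c_i$-Lipschitz. Therefore
$$|D_i|\le|\delta^\top\nabla e_i(\theta)|+c_i\|\delta\|^2/2,\qquad\|\nabla e_i(\theta)\|\le c_iR.$$
Put $z=CR^2$. Averaging over $\delta$ and using $\mathbf E\|\delta\|^4\le3M^4$ gives
$$\mathbf Ev\le\frac{2z}d+\frac32,\qquad\mathbf EA\le CRM+CM^2=\sqrt z+1.$$
The expression in Theorem 2 is $O(N/z+z/d+\sqrt z+1)$. Take $z=\min(N^{2/3},\sqrt{Nd})$. ∎

**Arbitrary starting points.** Suppose $\mathbf E\|\delta\|^2\le M^2$ from every state. The triangle inequality gives $\mathbf EJ\le TM/R$ without stationarity, and the estimate behind (3) holds at each state. The proof of Theorem 2 then applies with $NM/R$ in place of its first term. In the standard scaling, $R=N^{-1/(4\beta-2)}$ gives $\mathbf E[Q_T]=O(N+TN^{\beta/(2\beta-1)})$ from any start. This is sublinear per step for every $\beta>1$.

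## D Proof of Theorem 3

Let $n$ be the largest perfect square not exceeding $N$, so $n\ge N/4$. Let $m\ge10(S+2)$.

Draw independent uniform labels $y_1,\dots,y_m\in\{\pm1\}$. Then draw a matrix $x\in\{\pm1\}^{n\times m}$ with independent columns, where column $j$ is uniform subject to $\sum_ix_{ij}=y_j\sqrt n$. This is possible because $n$ and $\sqrt n$ have the same parity.

### D.1 Recovering the Labels Is Expensive

The following direct product argument is in the style of [7].

**Lemma 2.** *Suppose an algorithm receives $S$ bits depending on $x$, reveals entries of $x$ adaptively, and guesses each label with error probability at most $1/40$. Then it reveals at least $mn/4000$ entries in expectation.*

*Proof.* **One column.** We show that with no advice and at most $n/100$ entries, a guess is right with probability at most $0.6$. This is clear if $n<100$.

Otherwise, suppose $l<n/100$ entries with sum $\sigma$ have been revealed. Given the label $y$, any new entry equals $+1$ with probability
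$$\frac12+\frac{y\sqrt n-\sigma}{2(n-l)}\in[0.44,\,0.56].$$
The values for the two labels differ by at most $1/(0.99\sqrt n)$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $5/n$. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $\sqrt{1/40}<0.2$. This proves the claim.

**All columns, without advice.** Call a column *won* if its label is guessed correctly and at most $n/100$ of its entries were revealed. Give it payoff $2$ if won and $1$ otherwise.

For a pattern $\omega$ of revealed entries in one column, let $H(\omega)$ be the best expected payoff obtainable by continuing on that column alone. The claim above says $H(\emptyset)\le1.6$.

Fix the algorithm's internal randomness. Given the transcript, the columns with their labels are independent, each conditioned only on its own pattern $\omega_j$. By the definition of $H$, revealing an entry does not increase $\prod_jH(\omega_j)$ in conditional expectation. When the algorithm stops, the conditional expected product of payoffs is at most $\prod_jH(\omega_j)$. There are at most $mn$ reveals, so $\mathbf E\,2^{\#\text{won}}\le1.6^m$. Hence
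$$\mathbf P(\#\text{won}\ge0.8m)\le(1.6\cdot2^{-0.8})^m\le2^{-m/10}.$$

**Advice.** A union bound over the $2^S$ advice strings gives $\mathbf P(\#\text{won}\ge0.8m)\le1/4$.

Now suppose the expected number of reveals is below $mn/4000$. By Markov's inequality, with probability at least $1/2$ there are at most $m/10$ wrong guesses and at most $mn/1000$ reveals. On this event, at most $m/10$ columns have more than $n/100$ reveals. So at least $0.8m$ columns are won, a contradiction. ∎

### D.2 An Efficient Sampler Recovers the Labels

Let $\varphi_1,\dots,\varphi_m$ be functions whose restrictions to $\Theta$ take values in $[0,1]$, with at most one of them nonzero at each point of $\Theta$. Set
$$U_i=n^{-1/2}\sum_jx_{ij}\varphi_j\quad(i\le n),\qquad U_i=0\quad(i>n).\tag{4}$$
The total energy is $U=\sum_jy_j\varphi_j$, so $|U|\le1$ on $\Theta$.

**Lemma 3.** *Suppose MH with target $p$ and proposal $q$ has gap at least $\gamma_0>0$. Suppose there are sets $V_0,\dots,V_m\subseteq\Theta$ and $\alpha>0$ such that $p(V_0)\ge1/2$ and, for $j\ge1$,*
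$$p(V_j)\ge\frac1{8m},\qquad\inf_{V_j}\varphi_j\ge\alpha+\sup_{V_0}\sum_l\varphi_l.$$
*Let $T=\lceil3\cdot10^6\,m/(\alpha^2\kappa\gamma_0)\rceil$. If each access can be answered by revealing at most $h$ entries of $x$, then every $S$-bit sampler that is $\kappa$-efficient on the family (4) has, on some member,*
$$\mathbf E[Q_T]\ge\frac{mn}{4000\,h}\ge10^{-11}\,\frac{\alpha^2\kappa\gamma_0N}{h}\,T.$$

*Proof.* Let $Z=p(e^{-U})\in[e^{-1},e]$. Passing from $p$ to $\pi$ multiplies the MH Dirichlet form by at least $e^{-1}/Z$, and variances by at most $e/Z$. So $\gamma\ge e^{-2}\gamma_0$.

Consider the test functions
$$f_j=\frac{\mathbf 1_{V_j}}{p(V_j)}-\frac{\mathbf 1_{V_0}}{p(V_0)}.$$
The number $Z\pi(f_j)$ is the prior average of $e^{-y_j\varphi_j}$ on $V_j$, minus the prior average of $e^{-U}$ on $V_0$. The separation assumption therefore gives $-y_j\,\pi(f_j)\ge\alpha e^{-2}$. Also,
$$\operatorname{Var}_\pi f_j\le e^2(8m+2)\le10e^2m.$$

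Guess that $y_j$ is minus the sign of $\sum_{t\le T}f_j(\theta_t)$. By (2) and Markov's inequality, the error probability is at most
$$\frac{20e^8m}{\alpha^2\kappa\gamma_0T}\le\frac1{40}.$$
Lemma 2 gives the first inequality on average over $x$, hence for some $x$. The second follows from $n\ge N/4$ and $T\le4\cdot10^6m/(\alpha^2\kappa\gamma_0)$. ∎

### D.3 The Hard Problems

**A star.** Given distinct unit vectors $u_1,\dots,u_m$ and $R>0$, put $K=\lceil R/M\rceil$ and
$$\Theta=\{0\}\cup\{(l/K)Ru_j:1\le l\le K,\ 1\le j\le m\}.$$
Join consecutive points on each arm. Let $q$ be simple random walk on this graph, and let $p(\theta)=\deg(\theta)/(2mK)$. Steps have length at most $M$, and $q$ is reversible for $p$.

For a function $f$, let $\Sigma$ be the sum of its squared differences over all edges. Its Dirichlet form is $\Sigma/(2mK)$. Each arm has mass at most $1/m$, so Cauchy–Schwarz along the arms gives
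$$\operatorname{Var}_pf\le\sum_\theta p(\theta)(f(\theta)-f(0))^2\le K\Sigma/m.$$
We may thus take
$$\gamma_0=\frac1{2K^2}\ge\frac18\min(1,M^2/R^2).\tag{5}$$

Let $V_0$ consist of the points of norm at most $R/2$. Let $V_j$ consist of the points of arm $j$ of norm at least $3R/4$. Counting degrees gives
$$p(V_0)=\frac{1+2\lfloor K/2\rfloor}{2K}\ge\frac12,\qquad p(V_j)\ge\frac{\lfloor K/4\rfloor+1}{2mK}\ge\frac1{8m}.$$

**Bumps at the tips.** Take $m=10(S+2)$ unit vectors at mutual distance at least $1$. Normalized random sign vectors and Hoeffding's inequality provide them in dimension $O(\log m)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/9,\infty)$. Put
$$\varphi_j(\theta)=\psi(\|\theta/R-u_j\|^2).$$
These functions have disjoint closed supports in $\mathbb R^d$, so we may take $h=3$. Each $\varphi_j$ equals $1$ on $V_j$ and $0$ on $V_0$, so $\alpha=1$.

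By the chain rule, $\|\nabla^l\varphi_j\|\le\Lambda R^{-l}$ for $l\le r+1$, where $\Lambda$ depends only on $\beta$. Since the supports are disjoint,
$$\|\nabla^rU_i(\theta)-\nabla^rU_i(\theta')\|\le\frac{\Lambda}{\sqrt n\,R^r}\min\Big(2,\frac{\|\theta-\theta'\|}R\Big)\le\frac{2\Lambda}{\sqrt n\,R^\beta}\|\theta-\theta'\|^{\beta-r}.$$

Choose $R^\beta=2\Lambda N/(C\sqrt n)$. Then Assumption 1 holds with $c_i=C/N$. Also $R^\beta\le4\Lambda\sqrt N/C$, so
$$NM^2/R^2\ge(4\Lambda)^{-2/\beta}B_\star.$$
Lemma 3 and (5) now give both bounds of Theorem 3.

**The Gaussian version.** Take the least $d\ge8$ with $m=2^d\ge10(S+2)$, and index the columns by $\sigma\in\{\pm1\}^d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\tau=d^{3/2}R$, set
$$p=\mathcal N(0,\tau^2I),\qquad\varphi_\sigma(\theta)=\prod_{l=1}^d\chi(d\,\sigma_l\theta_l/\tau).$$

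The supports are again disjoint. Each partial derivative of order $l\le r+1$ is at most $\Lambda(\sqrt d\,R)^{-l}$, for a constant $\Lambda$ depending only on $\beta$. Hence $\|\nabla^l\varphi_\sigma\|\le\Lambda R^{-l}$, and we choose $R$ as before.

Let $V_\sigma=\{\theta:\sigma_l\theta_l\ge2\tau/d\text{ for all }l\}$ and $V_0=\{\theta:\min_l|\theta_l|\le\tau/d\}$. Then $\alpha=1$, and
$$p(V_\sigma)\ge\frac{(1-1.6/d)^d}m\ge\frac1{8m},\qquad p(V_0)\ge1-(1-0.79/d)^d\ge\frac12.$$

Theorem 1 of [1] shows that, for a $\mu$-strongly convex and $L$-smooth potential, random-walk MH with increments $\mathcal N(0,\eta I)$ has gap at least $c\mu\eta e^{-2Ld\eta}$, for an absolute $c>0$. Apply it with $\mu=L=\tau^{-2}$ and $\eta=\min(M,\tau)^2/d$. The mean squared step is at most $M^2$, and we may take
$$\gamma_0=ce^{-2}d^{-4}\min(1,M^2/R^2).$$
Lemma 3 completes the proof. ∎

## E Proof of Theorem 4

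Let $m=\binom dk$, and index the columns of $x$ by the $k$-subsets $I$ of $\{1,\dots,d\}$. Use the star of Appendix D.3 with
$$u_I=\frac{\mathbf 1_I}{\sqrt k},\qquad R=\sqrt k\,d\,n^{-1/(2k)},\qquad\varphi_I(\theta)=\prod_{l\in I}\frac{\sqrt k\,\theta_l}R.$$
The assumption on $N$ gives $R\le1$, so the star lies in the unit ball.

We have $\varphi_I(sRu_I)=s^k$, and $\varphi_I$ vanishes on every other arm. So Lemma 3 applies with $\alpha=(3/4)^k-(1/2)^k$.

For $i\le n$, the energies (4) are
$$U_i(\theta)=d^{-k}\sum_Ix_{iI}\prod_{l\in I}\theta_l.$$
On the unit ball, every derivative of each monomial has norm at most $k!$. Every derivative of $U_i$ therefore has norm at most $m\,k!/d^k\le1$.

The whole function $U_i$ is determined by one row of $x$, so we may take $h=m\le d^k$. Finally, $R^2\le4kd^2N^{-1/k}$. Lemma 3 and (5) give
$$\mathbf E[B]=\frac{\mathbf E[Q_T]}T\ge\frac{10^{-11}\alpha^2\kappa}{8\,d^k}\min\Big(N,\frac{N^{1+1/k}M^2}{4kd^2}\Big),$$
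which proves the theorem. ∎

For the stateless consequence in Section 4, take $k=1$, $d=200$ and $M=N^{-1/2}$. Then $K\le400$, so $|\Theta|\le80001<2^{17}$, and $m=200\ge10(17+2)$.
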